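# Label Noise as Heat Flow: How Adversarial Training Forgets What It Has Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training gives each perturbed input the label of its clean input. Dong, Liu and Shang argued that the resulting label noise drives robust overfitting. We prove this for kernel models, which describe infinitely wide networks, and find that even vanishing label noise erases everything the model has learned. On the high-dimensional sphere with squared loss, gradient flow first learns the same predictor as standard training. It then evolves that predictor by the **heat equation** until only a constant remains. Total forgetting also holds for every isotropic log-concave input distribution, and for cross-entropy with any fixed amount of label smoothing. For general labelings of the adversarial examples, training moves from the function that fits the *values* of the labels to the function that fits their *slopes*. This identifies label inheritance as the cause and gives the exact learning curve of self-distillation. Finally, inherited labels alone produce arbitrarily many epoch-wise descents for explicit polynomial kernels.

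## 1 Introduction

Adversarial training (Madry et al., 2018) fits a model to worst-case perturbations of its training inputs. Its robust test error often reaches a minimum early and then rises, on data where standard training shows little overfitting (Rice et al., 2020).

Dong, Liu and Shang (2022) traced this *robust overfitting* to the labels. A perturbation changes the true label distribution of an input, while its assigned label stays fixed. They proved lower bounds on this mismatch. They then argued from experiments that it causes robust overfitting, that the overfitting begins an epoch-wise double descent, and that relabeling by a teacher removes it. Their theorems do not describe the test error along training. It is also unclear why the mismatch should matter, since wide networks can interpolate a constant fraction of random labels without harm.

In this paper we prove versions of all three claims for kernel gradient flow with exact inner maximization. Let $\varepsilon$ be the perturbation radius, $d$ the dimension and $n$ the sample size. On the sphere, after a short initial phase, the predictor at time $t$ satisfies

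$$
f_t\approx \exp\!\Big(\frac{\gamma\varepsilon^2t}{n}\,\Delta\Big)\eta_{\le D}.
$$

Here $\Delta$ is the Laplacian, $\gamma$ is an explicit constant of the kernel, and $\eta_{\le D}$ is the part of the true label distribution that standard training learns. The radius sets the speed of forgetting but does not limit its extent.

The mismatch is so harmful because it is systematic. Inherited labels assert that the target is flat around every training input. An informative predictor violates this assertion, while a sum of flat bumps on the training inputs satisfies it. Training gradually replaces the former by the latter.

Our contributions are: 1) an exact learning curve for robust overfitting, together with a forgetting theorem for general distributions; 2) a proof that inherited labels can produce repeated descents, with explicit times and depths; 3) an exact description of training under general labelings, which isolates the cause of the overfitting and determines the effect of temperature and interpolation.

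## 2 Related Work

**Theory of robust overfitting.** The closest work is by Zhang and Li (2023). For a fixed data set, they let the radius and a ridge penalty tend to zero and show that adversarial kernel regression can force zero gradients at the training inputs. They obtain larger Lipschitz constants, and larger test error in two special examples. They also conjecture that higher derivatives vanish under weaker regularization, an idea we use in Section 4.3. We determine the high-dimensional trajectory and its test error.

Fu and Wang (2024) study wide networks with squared loss, using an unconstrained attack whose input Jacobian is frozen at initialization. In their model, long training returns to the standard solution. With a norm-constrained attack, we find that training leaves that solution. Lee and Chung (2026) prove robust overfitting through noise memorization, and its prevention by a teacher, in a patch model with $d\gtrsim n^2$ and training attacks confined to the signal direction. Interpolation can harm robustness in other ways as well (Donhauser et al., 2021; Peng and Yang, 2026; Hou et al., 2026).

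**Relabeling.** Chen et al. (2021) mitigate robust overfitting by self-distillation. Some distillation methods evaluate the teacher at the clean input (Goldblum et al., 2020), and Shao et al. (2021) advocate matching input gradients. Section 5 separates these choices exactly.

**Techniques.** The splitting of a kernel predictor into a polynomial and a spiky part comes from Ghorbani et al. (2021); see also Bartlett et al. (2021). Ghosh et al. (2022) describe the corresponding standard dynamics. Viewing perturbations as a gradient penalty goes back at least to Bishop (1995), and slow motion along interpolating solutions is studied by Li et al. (2022). Bungert et al. (2024) derive a mean curvature flow from an iterated population adversarial problem, whereas our flow arises from memorizing a finite sample. Our use of transport follows Pydi and Jog (2020), and Lemma 4.4 is in the spirit of Bubeck and Sellke (2021).

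## 3 Preliminaries

**Data.** Let $(X,Y)\in\mathbb R^d\times\{\pm1\}$. Write $P$ for the law of $X$, $P_\pm$ for its class-conditional laws, and $\pi=\Pr(Y=1)$. The true label distribution is encoded by $\eta(x)=\mathbb E[Y\mid X=x]$. Labels may be deterministic. The training set consists of $n$ independent copies $(x_i,y_i)$.

The distribution, $n$ and $\varepsilon$ may depend on $d$, and limits are taken as $d\to\infty$. Constants $c,C$ do not depend on $d$. We write $a\ll b$ for $a/b\to0$. Limits of random quantities are in probability.

**Model.** Put $\bar z=z/\|z\|$. We use a kernel $h(\langle\bar z,\bar z'\rangle)$, where

$$
h(s)=\sum_{j\ge0}h_js^j,\qquad h_j\ge0,\qquad h(1)=1,
$$

and $h$ is fixed. Its Hilbert space is $\mathcal H$ and its feature map is $\phi$, with $\phi(0)=0$. Tangent kernels of fully connected networks with normalized inputs have this form (Jacot et al., 2018). Define

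$$
\omega=\sqrt{1-h(1-\varepsilon^2)}.
$$

We call the kernel *smooth* if $h'(1)<\infty$, in which case $\omega=O(\varepsilon)$. For ReLU networks of fixed depth with at least two hidden layers, all $h_j$ are positive and $\omega\asymp\sqrt\varepsilon$ (see Bietti and Bach, 2021).

**Adversarial training.** Let $\mathcal B$ be a compact perturbation set containing $0$, and let $\mathcal B_r$ be the Euclidean ball of radius $r$. A *labeling* assigns a target $a_i(\delta)$, continuous in $\delta$, to the input $x_i+\delta$. Training is the gradient flow

$$
\dot f_t\in-\partial R_n(f_t),\qquad f_0=0,\qquad 
R_n(f)=\frac1n\sum_{i=1}^n\sup_{\delta\in\mathcal B}\ell\big(f(x_i+\delta),a_i(\delta)\big).
$$

Labels are *inherited* if $a_i(\delta)=a_*y_i$. We take $\ell(u,a)=\Gamma(u)-\Gamma(a)-\Gamma'(a)(u-a)$ in two cases:

- **Squared loss:** $\Gamma(u)=u^2/2$ and $a_*=1$.
- **Cross-entropy with fixed label smoothing** $\alpha\in(0,\frac12)$: $\Gamma(u)=\log(1+e^u)$ and $a_*=\log\frac{1-\alpha}{\alpha}$.

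The robust and clean test losses are

$$
R(f)=\mathbb E\sup_{\delta\in\mathcal B}\ell(f(X+\delta),a_*Y),\qquad L(f)=\mathbb E\,\ell(f(X),a_*Y).
$$

We write $L_0$ for the loss of the best constant predictor.

## 4 Label noise makes adversarial training forget

We first solve the dynamics in an ideal case. We then treat general distributions, and finally ask whether a second descent follows. Labels are inherited throughout this section. Proofs are collected in Appendix A.

### 4.1 When inputs are uniform on the sphere

**Assumption 4.1.** $X$ is uniform on the unit sphere, the loss is squared, and $\mathcal B=\mathcal B_\varepsilon$. For a fixed integer $D\ge1$:

1. $d^{D+c}\le n\le d^{D+1-c}$.
2. $h_0,\dots,h_D>0$ and $\gamma:=\sum_{j>D}h_j>0$.
3. $\rho:=\varepsilon\sqrt d\to0$ and $\omega\ll\rho$.

The last condition allows every $0<\varepsilon\ll d^{-1/2}$ for smooth kernels, and $d^{-1}\ll\varepsilon\ll d^{-1/2}$ for ReLU kernels. There is no assumption on $\eta$.

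For functions, $\|\cdot\|$ is the $L^2(P)$ norm. Let $\eta_k$ be the degree-$k$ spherical harmonic component of $\eta$, let $\eta_{\le D}=\sum_{k\le D}\eta_k$, and let $\Delta$ be the spherical Laplacian. We write

$$
f\approx u\quad\text{if}\quad \mathbb E_X\sup_{\|\delta\|\le\varepsilon}|f(X+\delta)-u(X)|^2\to0,
\qquad\text{and set}\quad \tau=\frac{\gamma\varepsilon^2d\,t}{n}.
$$

**Theorem 4.1 (Robust overfitting is heat flow).** *Under Assumption 4.1, fix $\tau_0<\infty$ and let $t_0\gg d^D$. Uniformly over $t\ge t_0$ with $\tau\le\tau_0$,*

$$
f_t\approx e^{\tau\Delta/d}\eta_{\le D}.
$$

*Consequently,*

$$
R(f_t)=\frac12\mathbb E\big(Y-\eta_{\le D}(X)\big)^2+\frac12\sum_{k=1}^D(1-e^{-k\tau})^2\|\eta_k\|^2+o(1).
$$

At $\tau=0$ this is the loss of the best polynomial of degree $D$. Standard training attains that loss and keeps it (Ghorbani et al., 2021; Ghosh et al., 2022). Under adversarial training it rises to $L_0$ as $\tau\to\infty$, and the finest features are lost first. If $\pi\ne\frac12$ is fixed, Chebyshev's inequality shows that the classifier tends to the majority rule.

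**Why a heat equation appears.** After interpolation, the model is a polynomial $u$ plus spikes that correct its training residuals. The spikes are flat at their centers, so the remaining training loss is about $\frac{\varepsilon^2}{2}\mathbb E\|\nabla u\|^2$. Changing $u$ by $v$ requires adjusting all $n$ spikes, at a squared parameter distance of about $(n/\gamma)\|v\|^2$. The gradient flow of this energy in this metric is $\dot u=(\gamma\varepsilon^2/n)\Delta u$.

### 4.2 When inputs follow a general distribution

**Measuring the label noise.** We ask how far an attack can shift the class proportions while producing inputs that look exactly like clean data.

**Definition 4.2 (Label noise level).** Let $\nu$ be the largest number in $[0,1-\pi]$ for which there is a coupling with

$$
X\sim P,\qquad X'\sim(\pi+\nu)P_++(1-\pi-\nu)P_-,\qquad \|X'-X\|\le\varepsilon .
$$

The maximum exists by tightness. For this attack, the mismatch of Dong et al. is $\frac12\mathbb E|\eta(X')-\eta(X)|$. Comparing means shows that it is at least $\nu\operatorname{Var}\eta(X)/\operatorname{Var}Y$. For deterministic clean labels, at least a fraction $\nu$ of the inherited labels are wrong.

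The Cheeger constant of $P$ is the largest $\chi$ such that every set $A$ has outer boundary measure at least $\chi\min\{P(A),1-P(A)\}$.

**Lemma 4.3.** *For every label distribution, $\nu\ge\pi(1-\pi)\dfrac{\chi\varepsilon}{1+\chi\varepsilon}$.*

**Fitting below the noise level is expensive.** Put $\operatorname{osc}_i f=\sup_{\|\delta\|\le\varepsilon}|f(x_i+\delta)-f(x_i)|$.

**Lemma 4.4.** *Let $\tilde\omega^2=\mathbb E\|\phi(X')-\phi(X)\|_{\mathcal H}^2$ for the coupling above. With probability at least $1-\zeta$, every $f\in\mathcal H$ satisfies*

$$
\nu\,\big|\mathbb E_{P_+}f-\mathbb E_{P_-}f\big|\le\frac1n\sum_i\operatorname{osc}_if+\frac{\tilde\omega\,\|f\|_{\mathcal H}}{\sqrt{\zeta n}}.
$$

An informative model that is flat around the training inputs therefore needs norm of order at least $\nu\sqrt n/\tilde\omega$. In high dimension, memorizing the labels needs only norm $O(\sqrt n)$.

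Call $P$ *high-dimensional* if, for some $c>0$, both $\Pr(\|x_1\|<\frac12)$ and $\Pr(|\langle\bar x_1,\bar x_2\rangle|>d^{-c})$ decay faster than every power of $d$.

**Theorem 4.5 (Learning, then total forgetting).** *Use either loss.*

*(a) For every distribution, every $g\in\mathcal H$ and every $t>0$,*

$$
\mathbb E R(f_t)\le\Big(1+\frac tn\Big)^2\Big(R(g)+\frac{\|g\|_{\mathcal H}^2}{2t}\Big).
$$

*(b) Suppose $P$ is high-dimensional, $h$ is not a polynomial, $\nu>0$, and $\mathcal B_\varepsilon\subseteq\mathcal B\subseteq\mathcal B_{d^{-c}}$. Fix any $B$ with $n,1/\varepsilon\le d^B$. With probability at least $1-\zeta-o(1)$, for all $n\le t\le d^B$,*

$$
R(f_t)\ge L(f_t)\ge L_0-\frac C\nu\Big(\sqrt{\frac nt}+\frac{\omega}{\sqrt\zeta}\Big).
$$

Part (a) follows from standard stability arguments (Bassily et al., 2020; Lei and Ying, 2020). It shows that the model is as good as $g$ when $\|g\|_{\mathcal H}^2\ll t\ll n$. By part (b), if $\nu\gg\omega$, the model is no better than a constant at every polynomial time $t\gg n/\nu^2$. Part (b) also holds for the minimizer under weight decay $1/t$, and for averaged subgradient descent with step size at most $\frac12$ and total step length $t$.

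**Examples.** Let $\pi$ stay away from $0$ and $1$. Every centered log-concave $P$ with covariance $I/d$ has $\chi\ge c\sqrt{d/\log d}$ (Klartag, 2023). It is high-dimensional, because $\Pr(\|X\|<\frac12)\le Ce^{-c\sqrt d}$ (Guédon and Milman, 2011) and its marginals have exponential tails. Thus $\nu\gg\omega$ for **every labeling rule**, at every admissible radius for smooth kernels and at $\varepsilon\gg(\log d)/d$ for ReLU kernels. The set $\mathcal B$ may be an $\ell_\infty$ ball. The sphere has $\chi\asymp\sqrt d$, so Theorem 4.1 shows that the time scale $n/\nu^2$ cannot be improved in general.

**Dependence on data quality.** Dong et al. measure quality by $q=\mathbb E_{(x,y)}\Pr(Y=y\mid x)$. For balanced classes $P_\pm=N(\pm\mu,I/d)$ with $\|\mu\|\le d^{-1/4}$, we show that

$$
\nu\ge c\min\{1,\varepsilon\sqrt d\,(1-q)\}.\tag{1}
$$

For smooth kernels, total forgetting therefore occurs as soon as $1-q\gg d^{-1/2}$.

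### 4.3 When a second descent follows

Theorem 4.5 excludes a second descent in polynomial time for non-polynomial kernels with $\nu\gg\omega$. Its proof uses bumps that can be flattened to any fixed order at bounded cost. When flattening is expensive, the signal can return.

**Theorem 4.6 (Repeated descents).** *Fix integers $M\ge2$ and $p\ge8M$, and let $h(s)=(1+s+s^p)/3$. Suppose Assumption 4.1 holds with $D=1$, and $\varepsilon^2d^{M-1}\to0$. Let $1\le m\le M$ and*

$$
n\,d^{m-1}\varepsilon^{-2m}\ll t\ll n\,\varepsilon^{-2m-2}.
$$

*If $m$ is odd, then $R(f_t)\ge L_0-o(1)$. If $m=2r$, then*

$$
f_t\approx\eta_0+c_r\eta_1,\qquad c_r=\prod_{j=0}^{r-1}\frac{p-2j}{p+1-2j}.
$$

These windows are nonempty and come in increasing order. For $M=2$, the radius condition is already part of Assumption 4.1. The excess robust loss over the best affine predictor first falls to $0$, then rises to $\frac12\|\eta_1\|^2$, and then falls to $\frac12\|\eta_1\|^2/(p+1)^2$. This is the shape proposed by Dong et al., and it needs no noise in the clean labels. Larger $M$ gives any prescribed number of descents.

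## 5 Mitigate Forgetting by Relabeling

We now change only the labels, under Assumption 4.1. Functions on the sphere are extended by $f(z)=f(\bar z)$.

### 5.1 Training moves from label values to label slopes

**Definition 5.1 (Regular labeling).** A labeling, which may depend on the whole sample, is *regular* if there are slopes $G_i\in\mathbb R^d$ such that, with $b_i=a_i(0)$ and with probability tending to one,

$$
\frac1n\sum_ib_i^2\le C,\qquad \frac1n\sum_i\|G_i\|^2\le Cd,\qquad
\frac1n\sum_i\sup_{\|\delta\|\le\varepsilon}|a_i(\delta)-b_i-\langle G_i,\delta\rangle|^2=o(\rho^2).
$$

Let $V$ be the space of polynomials of degree at most $D$ on the sphere. Define the two least-squares fits

$$
u^{\rm val}=\arg\min_{v\in V}\sum_i(v(x_i)-b_i)^2,\qquad
u^{\rm sl}=\arg\min_{v\in V,\ \mathbb Ev=0}\sum_i\|\nabla v(x_i)-G_i\|^2 .
$$

**Theorem 5.2.** *For every regular labeling, uniformly over the times in Theorem 4.1,*

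$$
f_t\approx u^{\rm sl}+e^{\tau\Delta/d}\big(u^{\rm val}-u^{\rm sl}\big).
$$

Up to an additive constant, the late predictor depends only on the slopes. We can now remove the randomness of the labels and their mismatch separately.

**Corollary 5.3 (The mismatch is the cause).** *Suppose $\|\nabla\eta\|\le C\sqrt d$ and $\|\nabla^2\eta\|_{\rm op}\le Cd$ on $\{\|z\|\ge\frac12\}$. Over the same times, the following hold.*

| Label $a_i(\delta)$ | Sampling noise | Mismatch | $f_t\approx$ |
|---|---|---|---|
| $y_i$ | kept | kept | $e^{\tau\Delta/d}\eta_{\le D}$ |
| $\eta(x_i)$ | removed | kept | $e^{\tau\Delta/d}\eta_{\le D}$ |
| $y_i+\eta(x_i+\delta)-\eta(x_i)$ | kept | removed | $\eta_{\le D}$ |
| $\eta(x_i+\delta)$ | removed | removed | $\eta_{\le D}$ |

### 5.2 The effect of temperature and interpolation

The function $\eta$ is unknown, but an early checkpoint has the right slopes. Let $\psi$ be the model trained on the same sample with inherited labels until a time $d^D\ll t'\ll n/\rho^2$. For fixed $T>0$ and $\lambda\in[0,1]$, the squared-loss analogue of the rectified labels of Dong et al. is

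$$
a_i(\delta)=\lambda\,\psi(x_i+\delta)/T+(1-\lambda)y_i .
$$

**Theorem 5.4 (Self-distillation).** *For every $\eta$, the following hold.*

*(a) Over the times in Theorem 4.1,*

$$
f_t\approx\frac\lambda T\eta_{\le D}+(1-\lambda)e^{\tau\Delta/d}\eta_{\le D}.
$$

*(b) If $\psi(x_i+\delta)$ is replaced by $\psi(x_i)$, then instead $f_t\approx(\lambda/T+1-\lambda)e^{\tau\Delta/d}\eta_{\le D}$.*

*(c) With the labels of (a), if $\lambda=T=1$ and $t'\ll n$, then $f_t\approx\eta_{\le D}$ uniformly on $[t'',\infty)$ for any $t''\gg t'$.*

With $T=1$, interpolation multiplies the whole overfitting curve by $(1-\lambda)^2$. For balanced classes and any $\lambda>0$, the choice $T=\lambda$ makes the excess loss vanish as $\tau\to\infty$. A teacher evaluated at the clean input gives no protection. Part (c) has no upper time limit, so it also removes every ascent in Theorem 4.6.

## 6 Conclusion and Discussions

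For high-dimensional kernel models, inherited labels are enough to cause robust overfitting, and correcting their slopes is enough to prevent it. The effect differs from the variance usually attributed to label noise. It is a bias that accumulates with training time, and no polynomial sample size removes it.

These results suggest judging a relabeling method by its input gradients as well as its calibration. In Corollary 5.3, the exact label distribution of each clean input leads to the same forgetting as a hard label. It remains open how much of this mechanism survives feature learning. Appendix B states the limits of our results.

## A Proofs

### A.1 Preliminaries

**Gradient flow.** The functional $R_n$ is convex, continuous and nonnegative. Its flow exists, is unique and is locally Lipschitz. Moreover, $\frac{d}{dt}R_n(f_t)=-\|\dot f_t\|_{\mathcal H}^2$ almost everywhere, and the right speed is nonincreasing and equals the least norm of a subgradient (Brezis, 1973). Thus $R_n$ has a subgradient at $f_t$ of norm at most $\sqrt{R_n(0)/t}$.

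Convexity gives, for almost every $t$ and all $g$,

$$
\langle\dot f_t,f_t-g\rangle_{\mathcal H}\le R_n(g)-R_n(f_t).\tag{2}
$$

Integrating, and then expanding the square, gives

$$
\|f_t-g\|_{\mathcal H}^2+2tR_n(f_t)\le\|g\|_{\mathcal H}^2+2tR_n(g),
\qquad -\langle f_t,g\rangle_{\mathcal H}\le tR_n(g).\tag{3}
$$

When we split the kernel into a sum, we work in the orthogonal direct sum of the corresponding spaces and still call it $\mathcal H$. The flow stays in the closed span of the concatenated features, so the functions $f_t$ are unchanged.

For vectors, put $\langle b,b'\rangle_n=\frac1n\sum_ib_ib_i'$. Inside this inner product and its norm, a function stands for its values at the $x_i$.

**Geometry of the sphere.** Adopt Assumption 4.1 and put $D'=4D+9$. Let $Q_k$ be the Gegenbauer polynomials with $Q_k(1)=1$. Write

$$
h=\sum_{k\le D'}\beta_kQ_k+h_*,\qquad h_*(s)=\sum_{j>D'}h_js^j .
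$$

The recurrence $(2k+d-2)sQ_k=kQ_{k-1}+(k+d-2)Q_{k+1}$ shows that $\beta_k\ge0$ and $\beta_k\to h_k$. When $\beta_k>0$, the space of $\beta_kQ_k$ consists of the degree-$k$ harmonics. Its squared norm is $N_k\|\cdot\|^2/\beta_k$, where $N_k\asymp d^k$ is its dimension.

The terms $k\le D$ give $V$. Let $W_1$ be the space of the terms $D<k\le D'$, let $W_2$ be the space of $h_*$, and put $W=W_1\oplus W_2$. Let $K$ be the kernel matrix of $W$ on the training inputs. Write $\|f\|_\varepsilon^2=\mathbb E\sup_{\|\delta\|\le\varepsilon}f(X+\delta)^2$.

**Lemma A.1.** *With probability tending to one, the following hold uniformly over $v\in V$ and $w\in W$.*

- **(G1)** $\|v\|_{\mathcal H}^2\le Cd^D\|v\|^2$, $\ \|v\|_n^2=(1+o(1))\|v\|^2$, and $\frac1n\sum_i\|\nabla v(x_i)\|^2=\langle v,-\Delta v\rangle+o(d)\|v\|^2$.
- **(G2)** $\|K-\gamma I\|_{\rm op}=o(1)$.
- **(G3)** $\frac1n\sum_i\sup_\delta|v(x_i+\delta)-v(x_i)-\langle\nabla v(x_i),\delta\rangle|^2\le C\rho^4\|v\|^2$, and $\sum_i(\operatorname{osc}_iw)^2\le o(\rho^2)\|w\|_{\mathcal H}^2$.
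- **(G4)** $\mathbb E\sup_\delta|v(X+\delta)-v(X)|^2\le C\rho^2\|v\|^2$, and $\|w\|_\varepsilon^2\le Cd^{-D-1}\|w\|_{\mathcal H}^2$.

*Proof.* **Polynomial parts.** Let $Z$ be a homogeneous harmonic polynomial of degree $k\le D'$. Its partial derivatives are harmonic, and $\mathbb E\|\nabla Z\|^2=k(2k+d-2)\|Z\|^2$. Up to a constant, $\nabla^jZ(x)$ is a contraction of the constant tensor $\nabla^kZ$ with copies of $x$. Hence, for unit $x$,

$$
\mathbb E\|\nabla^jZ\|_F^2\le Cd^j\|Z\|^2,\qquad \|\nabla^jZ(x)\|_F^2\le Cd^k\|Z\|^2.\tag{4}
$$

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Take $n$ i.i.d. positive semidefinite matrices of size at most $d^C$, with norms at most $\Lambda$ and mean of norm at most $\mu$. With probability at least $1-1/d$, their sum is within $C(\sqrt{n\mu\Lambda\log d}+\Lambda\log d)$ of its mean.

Write $\tilde f$ for the harmonic polynomial that agrees with $f\in V\oplus W_1$ on the sphere. On $V$ with the $L^2$ norm, the quadratic forms $d^{-j}\|\nabla^j\tilde v(x_i)\|_F^2$ and $d^{-1}\|\nabla v(x_i)\|^2$ have $\Lambda\le Cd^D$ and $\mu\le C$. Together with $\beta_k\to h_k>0$, this proves (G1). It also gives

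$$
\tfrac1n\textstyle\sum_i\|\nabla^j\tilde v(x_i)\|_F^2\le Cd^j\|v\|^2 .
$$

On $W_1$ with the $\mathcal H$ norm, the forms $\|\nabla^j\tilde w(x_i)\|_F^2$ have $\Lambda\le C$ and $\mu\le Cd^{j-D-1}$. So, for $j\ge1$,

$$
\textstyle\sum_i\|\nabla^j\tilde w(x_i)\|_F^2\le C(nd^{j-D-1}+\log d)\|w\|_{\mathcal H}^2=o(d^j)\|w\|_{\mathcal H}^2 .
$$

The vector $e=\overline{x+\delta}-x$ satisfies $\|e\|\le2\varepsilon$ and $e=(I-xx^\top)\delta+O(\varepsilon^2)$. Also $\nabla v(x)=(I-xx^\top)\nabla\tilde v(x)$. The finite Taylor expansion of $\tilde f(x+e)$ now gives (G3) for $V$ and $W_1$. Using the expectation bound in (4) gives (G4) for these spaces.

**The tail.** Two independent inputs have inner product above $d^{-1/3}$ in absolute value with probability at most $2e^{-d^{1/3}/2}$. Thus, among polynomially many inputs, points within $2\varepsilon$ of distinct inputs have inner products at most $d^{-1/4}$ in absolute value, except with superpolynomially small probability. We call this *incoherence*.

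Let $\phi_*$ be the feature map of $h_*$. For arbitrary $\delta_i\in\mathcal B_\varepsilon$, consider the Gram matrix of the vectors $\phi_*(x_i+\delta_i)-\phi_*(x_i)$. Its diagonal entries are at most $2\omega^2$. With $e_i=\overline{x_i+\delta_i}-x_i$, its off-diagonal entries are

$$
\int_0^1\!\!\int_0^1\partial_s\partial_{s'}\,h_*(\langle x_i+se_i,x_j+s'e_j\rangle)\,ds\,ds'
=O(\varepsilon^2d^{-(D'-1)/4})=o(\varepsilon^2/n).
$$

Its norm is therefore at most $2\omega^2+\varepsilon^2=o(\rho^2)$. Choosing each $\delta_i$ to attain $\operatorname{osc}_iw$ proves (G3) for $W_2$.

Next take $N=d^{D+1}$ fresh inputs $X_j$. Under incoherence, all Gram matrices of their perturbed features have norm at most $1+Nd^{-(D'+1)/4}\le2$. Then $\sum_j\sup_\delta w(X_j+\delta)^2\le2\|w\|_{\mathcal H}^2$. The sum is always at most $N\|w\|_{\mathcal H}^2$. Taking expectations gives

$$
\|w\|_\varepsilon^2\le3\|w\|_{\mathcal H}^2/N,\tag{5}
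$$

which completes (G4).

**The kernel matrix.** For fixed $k$ and $n\le d^{k-c}$, Ghorbani et al. (2021, Proposition 3) show that $\mathbb E\|[Q_k(\langle x_i,x_j\rangle)]_{ij}-I\|_{\rm op}\to0$. Apply this for $D<k\le D'$. By incoherence, the matrix of $h_*$ is $h_*(1)I+o(1)$. Summing proves (G2). ∎

### A.2 Proofs in Sections 4.1 and 5

**Proof of Theorem 5.2.** We work on the event where Lemma A.1 and Definition 5.1 hold, so the argument is deterministic. All times satisfy $t\le Cn/\rho^2$, and constants may depend on $\tau_0$. Put $t_1=n/\rho$. We may assume $t_0\le t_1$. Write $f_t=v_t+w_t$ with $v_t\in V$ and $w_t\in W$.

**Step I: The loss and the interpolants.** Define

$$
s_i(v)=\varepsilon\|\nabla v(x_i)-G_i\|,\qquad \mathcal E(v)=\tfrac12\|s(v)\|_n^2\le C\rho^2(1+\|v\|)^2 .
$$

We have $\sup_{\|\delta\|\le\varepsilon}|r+\langle G,\delta\rangle|=|r|+\varepsilon\|G\|$. Thus (G3), regularity and the triangle inequality give, for $f=v+w$,

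$$
\Big|\sqrt{2R_n(f)}-\big\|\,|f-b|+s(v)\big\|_n\Big|\le o(\rho)\big(1+\|v\|+\|w\|_{\mathcal H}/\sqrt n\big).\tag{6}
$$

For $r\in\mathbb R^n$, let $Sr$ be the least-norm element of $W$ with values $r$ at the training inputs. By (G2), $\|Sr\|_{\mathcal H}\le C\sqrt n\|r\|_n$ and $\|w\|_n\le C\|w\|_{\mathcal H}/\sqrt n$. Also,

$$
\langle w,Sr\rangle_{\mathcal H}=(w(x_i))_i^\top K^{-1}r=\frac n\gamma\langle w,r\rangle_n+o(n)\|w\|_n\|r\|_n.\tag{7}
$$

Put $g(v)=v+S(b-v)$ and $Jv=v-Sv$, so that $g(v)=g(0)+Jv$. Each $g(v)$ interpolates $b$. We have $\|g(0)\|_{\mathcal H}^2\le Cn$, and (6) gives $R_n(g(0))\le C\rho^2$ and $R_n(0)\le C$. Hence (3) yields

$$
\|f_t\|_{\mathcal H}^2\le Cn,\qquad \|f_t-b\|_n^2\le2R_n(f_t)\le C\min\{1,n/t+\rho^2\}.\tag{8}
$$

It follows that $\|w_t\|_n\le C$ and $\|v_t\|\le C$. For $t\ge t_1$, we also have $\|f_t-b\|_n=o(1)$.

**Step II: The residual has no polynomial part.** Let $\Pi$ be the least-squares projection onto $V$ for $\|\cdot\|_n$, and put $v'=\Pi(b-f_t)$. Then $\|v'\|_{\mathcal H}\le Cd^{D/2}$. For $t\ge t_0$, the subgradient bound gives

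$$
R_n(f_t+v')\ge R_n(f_t)-C\sqrt{d^D/t_0}.
$$

By (6), $R_n(f_t+v')=R_n(f_t)-\frac12\|v'\|_n^2+O(\rho)$. Therefore

$$
\|\Pi f_t-u^{\rm val}\|=o(1)\qquad(t\ge t_0).\tag{9}
$$

**Step III: The fast phase.** Let $t_0\le t\le t_1$. Suppose $e\in\mathcal H$ vanishes at every $x_i$ and $\|e\|_{\mathcal H}\le\sqrt n$. Its two components have equal empirical norms, so its $V$ component has bounded $L^2$ norm. With $\Lambda=\rho^{-1/2}$, (6) gives $R_n(g(0)\pm\Lambda e)\le C\Lambda^2\rho^2$. The second inequality in (3) then gives

$$
|\langle f_t,e\rangle_{\mathcal H}|\le Cn/\Lambda+Ct\Lambda\rho^2\le Cn\sqrt\rho.\tag{10}
$$

Apply (10) to a constant multiple of $Jv$, where $\|v\|=1$. By (G1) and (7),

$$
\langle f_t,Jv\rangle_{\mathcal H}=O(d^D)-\frac n\gamma\langle w_t,v\rangle_n+o(n).
$$

Hence $\|\Pi w_t\|=o(1)$, and (9) gives $\|v_t-u^{\rm val}\|=o(1)$.

The function $w_t^\perp=w_t-Sw_t$ also vanishes at every $x_i$, and $\langle f_t,w_t^\perp\rangle_{\mathcal H}=\|w_t^\perp\|_{\mathcal H}^2$. So (10) gives $\|w_t^\perp\|_{\mathcal H}=o(\sqrt n)$.

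**Step IV: The slow phase.** Define the symmetric operator $\Delta_n$ on $V$ by $\langle v,-\Delta_nv\rangle=\frac1n\sum_i\|\nabla v(x_i)\|^2$. The $L^2$ gradient of $\mathcal E$ is $\nabla\mathcal E(v)=-\varepsilon^2\Delta_n(v-u^{\rm sl})$. Thus

$$
u_t=u^{\rm sl}+e^{\tau\Delta_n/d}(u^{\rm val}-u^{\rm sl})
\quad\text{solves}\quad \dot u_t=-\frac\gamma n\nabla\mathcal E(u_t).
$$

Both fits have bounded norm, by regularity, (G1), and the bound $-\Delta\succeq d-1$ on mean-zero functions. So $\|u_t\|\le C$ and $\|\dot u_t\|\le C\rho^2/n$. In particular, $\|v_t-u_t\|=o(1)$ on $[t_0,t_1]$.

We compare $f_t$ with the moving interpolant $g(u_t)$. Their difference is

$$
f_t-g(u_t)=(v_t-u_t)+S\big((f_t-b)-(v_t-u_t)\big)+w_t^\perp.\tag{11}
$$

By Steps I and III, its $\mathcal H$ norm at $t_1$ is $o(\sqrt n)$. For almost every $t\ge t_1$, (2) gives

$$
\frac{d}{dt}\frac12\|f_t-g(u_t)\|_{\mathcal H}^2\le R_n(g(u_t))-R_n(f_t)-\langle f_t-g(u_t),J\dot u_t\rangle_{\mathcal H}.
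$$

By (6), $R_n(g(u_t))\le\mathcal E(u_t)+o(\rho^2)$ and $R_n(f_t)\ge\mathcal E(v_t)-o(\rho^2)$. By (11), (7), (G1) and $\|f_t-b\|_n=o(1)$,

$$
\langle f_t-g(u_t),J\dot u_t\rangle_{\mathcal H}
=\frac n\gamma\langle v_t-u_t,\dot u_t\rangle+o(n)\|\dot u_t\|
=-\langle v_t-u_t,\nabla\mathcal E(u_t)\rangle+o(\rho^2).
$$

The derivative is therefore at most

$$
\mathcal E(u_t)-\mathcal E(v_t)+\langle v_t-u_t,\nabla\mathcal E(u_t)\rangle+o(\rho^2)\le o(\rho^2),
$$

by convexity of $\mathcal E$. Integrating over a time $O(n/\rho^2)$ gives $\|f_t-g(u_t)\|_{\mathcal H}^2=o(n)$. The $W$ component of (11) then has empirical norm $o(1)$. Hence $\|v_t-u_t\|=o(1)$ for $t\ge t_1$ as well.

**Step V: Test inputs.** By (G4), (8) and $n\ll d^{D+1}$, we obtain $f_t\approx u_t$. By (G1), $\|\Delta_n-\Delta\|_{\rm op}=o(d)$ on $V$. Both operators generate contraction semigroups, so $\|e^{\tau\Delta_n/d}-e^{\tau\Delta/d}\|_{\rm op}\le\tau_0\|\Delta_n-\Delta\|_{\rm op}/d=o(1)$. ∎

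**Proof of Theorem 4.1.** Inherited labels are regular with $G_i=0$, so $u^{\rm sl}=0$. Let $(Z_j)$ be an orthonormal basis of $V$. Then

$$
\sum_j\operatorname{Var}\Big(\frac1n\sum_iy_iZ_j(x_i)\Big)\le\frac{\dim V}{n}\to0 .
$$

With (G1), this gives $\|\Pi y-\eta_{\le D}\|=o(1)$. Now apply Theorem 5.2. The loss formula follows because $Y-\eta_{\le D}(X)$ is orthogonal to $V$, and the degree-$k$ eigenvalue of $\Delta/d$ is $-k(k+d-2)/d\to-k$. ∎

**Proof of Corollary 5.3.** In each row, $b_i$ is $y_i$ or $\eta(x_i)$, so $u^{\rm val}=\eta_{\le D}+o(1)$ as above. The first two rows have $G_i=0$.

The last two rows are regular with $G_i=\nabla\eta(x_i)$, since the Taylor remainder is at most $C\rho^2$. The normal equation for the slope fit is $-\Delta_nu^{\rm sl}=\xi$, where

$$
\langle\xi,v\rangle=\frac1n\sum_i\langle\nabla\eta(x_i),\nabla v(x_i)\rangle .
$$

Integration by parts gives $\mathbb E\xi=-\Delta\eta_{\le D}$. Summing variances over $(Z_j)$ gives $\mathbb E\|\xi-\mathbb E\xi\|^2\le Cd^2\dim V/n=o(d^2)$. Thus $u^{\rm sl}=\eta_{\le D}-\eta_0+o(1)$. Since heat flow preserves constants, Theorem 5.2 finishes the proof. ∎

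**Proof of Theorem 5.4.** Write $\psi=v'+w'$. The preceding proofs, including (8) and (9), give

$$
v'=\eta_{\le D}+o(1),\qquad \Pi\psi=\eta_{\le D}+o(1),\qquad \|w'\|_{\mathcal H}\le C\sqrt n .
$$

By (G3), the rectified labels are regular with $G_i=(\lambda/T)\nabla v'(x_i)$. Hence

$$
u^{\rm sl}=\tfrac\lambda T(\eta_{\le D}-\eta_0)+o(1),\qquad u^{\rm val}=\big(\tfrac\lambda T+1-\lambda\big)\eta_{\le D}+o(1).
$$

Theorem 5.2 gives (a). In (b), the value fit is the same and the slopes are zero.

For (c), apply (3) to the teacher with $g=0$ to get $\|\psi\|_{\mathcal H}^2\le t'$. The student's training loss vanishes at $\psi$. So (3) gives $\|f_t-\psi\|_{\mathcal H}^2\le t'$ and $\|f_t-\psi\|_n^2\le t'/t$ for all $t$. By (G1), (G2) and (G4), every $f\in\mathcal H$ satisfies $\|f\|_\varepsilon\le C\|f\|_n+C\|f\|_{\mathcal H}/\sqrt n$. Therefore $\|f_t-\psi\|_\varepsilon^2\le C(t'/t+t'/n)$, and $\psi\approx\eta_{\le D}$. ∎

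### A.3 Proofs in Section 4.2

**Proof of Lemma 4.3.** Let $A$ be closed, with closed $r$-neighborhood $A^r$. Put $m=\min\{P(A),1-P(A)\}$ and $F(r)=P(A^r)-P(A)$. The function $F$ is nondecreasing, and $F'(r)\ge\chi(m-F(r))$ almost everywhere. Hence $F(\varepsilon)\ge\chi\varepsilon(m-F(\varepsilon))$, that is, $F(\varepsilon)\ge m\chi\varepsilon/(1+\chi\varepsilon)$. Also,

$$
\pi(1-\pi)\big(P_+(A)-P_-(A)\big)=\operatorname{Cov}(\mathbf 1_A(X),\mathbf 1_{Y=1})\le m .
$$

Let $\nu_0$ be the claimed lower bound. The probability measure $Q=P+\nu_0(P_+-P_-)$ then satisfies $Q(A)\le P(A^\varepsilon)$ for every closed $A$. By Strassen (1965), this is equivalent to the existence of a coupling of $P$ and $Q$ at distance at most $\varepsilon$. ∎

**Proof of (1).** Project onto the direction of $\mu$ and multiply by $\sqrt d$. The marginal is the equal mixture of $N(\pm m,1)$, where $m=\sqrt d\|\mu\|$. Let $F$ be its distribution function, and let $\Phi$ be the standard normal one. Then $F'(u)\ge\frac12\Phi'(|u|-m)$.

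For $|u|\ge m$, we have $\min\{F,1-F\}\le\Phi(m-|u|)\le CF'(u)$. For $|u|\le m$, we have $F'(u)\ge c\,\Phi(-m)$. On the line, the Cheeger constant is $\inf F'/\min\{F,1-F\}$ (Bobkov and Houdré, 1997). It is thus at least $c\,\Phi(-m)\ge c(1-q)/2$, since $1-q$ is at most twice the Bayes error $\Phi(-m)$.

Apply Lemma 4.3 to this marginal with radius $\varepsilon\sqrt d$. Leave the other coordinates unchanged, as they are independent of this coordinate and of the class. ∎

**Proof of Lemma 4.4.** Put $\xi(x)=\mathbb E[\phi(X')-\phi(X)\mid X=x]$. For every $f$,

$$
\langle f,\mathbb E\xi\rangle_{\mathcal H}=\nu(\mathbb E_{P_+}f-\mathbb E_{P_-}f),\qquad |\langle f,\xi(x_i)\rangle_{\mathcal H}|\le\operatorname{osc}_if .
$$

By independence, $\mathbb E\|\frac1n\sum_i\xi(x_i)-\mathbb E\xi\|_{\mathcal H}^2\le\tilde\omega^2/n$. Markov's inequality and Cauchy–Schwarz give the claim. ∎

**Proof of Theorem 4.5(a).** Add an independent example with index $0$, and let $\ell_i(f)$ be the adversarial loss on example $i$. Since $\ell\ge0$ and $\Gamma''\le1$, we have $(\partial_u\ell)^2\le2\ell$. Thus $\sqrt{\ell_i}$ is $2^{-1/2}$-Lipschitz on $\mathcal H$, and subgradients of $\ell_i$ have norm at most $\sqrt{2\ell_i}$.

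Let $F_t$ be the flow of $\frac1n\sum_{i=0}^n\ell_i$, and let $f_t^{(i)}$ be the flow with term $i$ deleted. Monotonicity of the subdifferential gives

$$
\|F_t-f_t^{(i)}\|_{\mathcal H}\le\frac1n\int_0^t\sqrt{2\ell_i(F_s)}\,ds .
$$

By exchangeability, $m(s)=\mathbb E\ell_i(F_s)$ does not depend on $i$ and is nonincreasing. Also $\mathbb E\ell_i(f_t^{(i)})=\mathbb ER(f_t)$. Minkowski's inequality gives

$$
\sqrt{\mathbb ER(f_t)}\le\sqrt{m(t)}+\frac1n\int_0^t\sqrt{m(s)}\,ds\le\Big(1+\frac tn\Big)\Big(\frac1t\int_0^tm(s)\,ds\Big)^{1/2}.
$$

Integrating (2) for $F_t$ gives $\int_0^tm\le tR(g)+\frac12\|g\|_{\mathcal H}^2$. ∎

**Proof of Theorem 4.5(b).** Take the same $c$ in both hypotheses. With probability $1-o(1)$, all $\|x_i\|\ge\frac12$ and $|\langle\bar x_i,\bar x_j\rangle|\le d^{-c}$ for $i\ne j$.

We first build a flat memorizer. Fix an integer $r\ge(2B+1)/c$. Since $h$ is not a polynomial, there is a set $I$ of $r$ exponents $j\ge r$ with $h_j>0$. A Vandermonde system gives a polynomial $\vartheta(s)=\sum_{j\in I}\vartheta_js^j$ with $\vartheta(1)=1$ whose derivatives of orders $1,\dots,r-1$ vanish at $1$. Put

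$$
g(z)=a_*\sum_iy_i\,\vartheta(\langle\bar x_i,\bar z\rangle).
$$

Its norm satisfies

$$
\|g\|_{\mathcal H}^2\le a_*^2\sum_{j\in I}\frac{\vartheta_j^2}{h_j}\sum_{i,i'}y_iy_{i'}\langle\bar x_i,\bar x_{i'}\rangle^j\le Cn(1+nd^{-cr})\le Cn .
$$

For $z\in x_i+\mathcal B$, we have $\|\bar z-\bar x_i\|\le4d^{-c}$, so $|g(z)-a_*y_i|\le Cd^{-2cr}+Cnd^{-cr}$. Thus $R_n(g)\le d^{-B}$ for large $d$. For $t\le d^B$, (3) yields

$$
\|f_t\|_{\mathcal H}\le C\sqrt n,\qquad R_n(f_t)\le Cn/t.\tag{12}
$$

Both losses satisfy $\ell(u,a)\ge c\min\{|u-a|^2,|u-a|\}$ for $a=\pm a_*$. So, for $t\ge n$,

$$
\tfrac1n\textstyle\sum_i\operatorname{osc}_if_t\le C\big(\sqrt{R_n(f_t)}+R_n(f_t)\big)\le C\sqrt{n/t}.
$$

If $\|X\|\ge\frac12$, then $\langle\bar X,\bar X'\rangle\ge1-4\varepsilon^2$. Concavity of $s\mapsto1-h(1-s)$ gives $\tilde\omega^2\le8\omega^2+4\Pr(\|X\|<\frac12)$. This is at most $9\omega^2$ for large $d$, because $\omega^2\ge(1-h_0)\varepsilon^2$.

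Finally, Jensen's inequality gives

$$
L(f)\ge L(\mathbb Ef)-\operatorname{Cov}\big(\Gamma'(a_*Y),f(X)\big)\ge L_0-|\mathbb E_{P_+}f-\mathbb E_{P_-}f| .
$$

Lemma 4.4 completes the proof.

Training entered only through (12). The minimizer of $R_n+\|\cdot\|_{\mathcal H}^2/(2t)$ satisfies (12) by comparison with $g$. For subgradient descent with step $s\le\frac12$, subgradients have squared norm at most $2R_n$, so

$$
\|f_{k+1}-g\|_{\mathcal H}^2\le\|f_k-g\|_{\mathcal H}^2-sR_n(f_k)+2sR_n(g).
$$

Summing gives (12) for the averaged iterate. ∎

### A.4 Proofs in Section 4.3

**Proof of Theorem 4.6.** Here we split the kernel as $(1+s)/3$ plus $s^p/3$, with spaces $V$ and $W$. An element of $V$ is $v=v^0+v^1$, where $v^0$ is constant and $v^1=\langle\theta,\bar z\rangle$. We have $\|\theta\|^2=d\|v^1\|^2$ and $\|v\|_{\mathcal H}^2=3((v^0)^2+\|\theta\|^2)$. An element of $W$ is $w=\langle\Omega,\bar z^{\otimes p}\rangle$, with $\Omega$ symmetric and $\|w\|_{\mathcal H}^2=3\|\Omega\|_F^2$.

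We work on the event that the inputs are incoherent, $\|v\|_n=(1+o(1))\|v\|$ on $V$, and $\Pi y=\eta_0+\eta_1+o(1)$.

**Step I: Taylor data.** Let $\mathcal T_if=(F_0,\dots,F_m)$ be the symmetric coefficient tensors, through degree $m$, in the Taylor expansion of

$$
\xi\mapsto(1+\|\xi\|^2)^{p/2}f(x_i+\xi),\qquad \xi\perp x_i .
$$

Put

$$
\|\mathcal T_if\|^2=3\sum_{j\le m}\binom pj^{-1}\|F_j\|_F^2,\qquad [f]^2=\frac1n\sum_i\|\mathcal T_if\|^2,
$$

and let $[\cdot,\cdot]$ be the associated inner product. In these expressions, $y$ stands for the constant $y_i$ near $x_i$.

For $w\in W$, the expanded function is $\langle\Omega,(x_i+\xi)^{\otimes p}\rangle$. Expanding $\Omega$ in an orthonormal basis containing $x_i$ shows that $\mathcal T_i\mathcal T_i^*=I$, where $\mathcal T_i^*F\in W$ has tensor $\sum_j\operatorname{Sym}(x_i^{\otimes(p-j)}\otimes F_j)$.

Let $z,z'$ be unit vectors with $|\langle z,z'\rangle|\le d^{-1/4}$, and let $U,U'$ be tensors of orders $j,j'\le M+1$. Then

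$$
\big|\langle\operatorname{Sym}(z^{\otimes(p-j)}\otimes U),\operatorname{Sym}(z'^{\otimes(p-j')}\otimes U')\rangle\big|\le d^{-5/2}\|U\|_F\|U'\|_F.\tag{13}
$$

Indeed, every permutation pairs $z$ with $z'$ in at least $p-2M-2\ge10$ positions, and Cauchy–Schwarz bounds the rest. Since $n\le d^2$, the map $\mathcal T=(\mathcal T_i)_i$ on $W$ satisfies $\mathcal T\mathcal T^*=I+o(1)$. Put $S=\mathcal T^*(\mathcal T\mathcal T^*)^{-1}$.

**Step II: The cost of fitting $y-v$.** For $y-v$, the Taylor terms of degrees $2r$ and $2r+1$ are

$$
\Big[\tbinom{p/2}{r}(y_i-v^0)-\tbinom{(p-1)/2}{r}v^1(x_i)\Big]\|\xi\|^{2r}
\quad\text{and}\quad
-\tbinom{(p-1)/2}{r}\langle\theta,\xi\rangle\|\xi\|^{2r}.
$$

In the Fischer norm, whose square is $j!\|F_j\|_F^2$ in degree $j$, multiplication by $\|\xi\|^2$ is adjoint to the Euclidean Laplacian. For $Z$ harmonic of degree $k$ in $d-1$ variables, that Laplacian sends $\|\xi\|^{2r}Z$ to $2r(2r+2k+d-3)\|\xi\|^{2r-2}Z$. Multiplying $Z$ by $\|\xi\|^{2r}$ therefore multiplies its squared Fischer norm by $(1+o(1))(2d)^rr!$. Also, the tangential part of $\theta$ has average squared norm $(1+o(1))d\|v^1\|^2$.

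Put $\sigma^2=d^{\lceil m/2\rceil}$. These computations give $[y]\le C\sigma$ and $\|v\|_{\mathcal H}\le C[v]$. For odd $m$, they give

$$
[y]=o(\sigma),\qquad [v]\ge c\sigma\|v^1\|.\tag{14}
$$

For $m=2r$, set $\kappa_0=\binom{p/2}{r}$, $\kappa_1=\binom{(p-1)/2}{r}$ and $\kappa_2=\binom{(p-1)/2}{r-1}$. Only degrees $2r-1$ and $2r$ contribute at leading order. Using $\kappa_1=\kappa_2(p-2r+1)/(2r)$, we obtain, for a constant $c_*>0$,

$$
\frac{[y-v]^2}{c_*\sigma^2}=\kappa_1\kappa_2\|v^1\|^2+\|\kappa_0(y-v^0)-\kappa_1v^1\|_n^2+o(1)(1+\|v\|^2).
$$

The same calculation without $y$ gives $[v]\asymp\sigma\|v\|$. So the minimizer $v_*$ of $[y-v]$ satisfies

$$
v_*=\eta_0+\frac{\kappa_0}{\kappa_1+\kappa_2}\eta_1+o(1)=\eta_0+c_r\eta_1+o(1),\tag{15}
$$

where we used $\kappa_1+\kappa_2=\binom{(p+1)/2}{r}$.

**Step III: Remainders.** Let $\operatorname{rem}_if$ be the largest error of the degree-$m$ Taylor polynomial of $\xi\mapsto f(x_i+\xi)$, over $\xi\perp x_i$ with $\|\xi\|\le2\varepsilon$.

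At such points, a derivative of order $m+1$ of $\bar z^{\otimes p}$ in a unit direction has the form $\operatorname{Sym}(\bar z^{\otimes(p-m-1)}\otimes U)$ with $\|U\|_F\le C$. By (13), any choice of one such tensor for each $i$ has a Gram matrix of bounded norm. The corresponding derivatives of $v$ are at most $C\|\theta\|$. Taylor's theorem gives

$$
\|\operatorname{rem}(v+w)\|_n\le C\varepsilon^{m+1}\big([v]+\|w\|_{\mathcal H}/\sqrt n\big).\tag{16}
$$

Define $g(v)=v+S\mathcal T(y-v)$. Then $g(v)-y_i$ vanishes through order $m$ at $x_i$. Every $x_i+\delta$ is a positive multiple of some $x_i+\xi$ as above. Therefore

$$
\|g(v)\|_{\mathcal H}\le C\sqrt n(\sigma+[v]),\qquad R_n(g(v))\le C\varepsilon^{2m+2}(\sigma+[v])^2.\tag{17}
$$

**Step IV: The flow fits the Taylor data.** Write $f_t=v_t+w_t$ and $\beta=t\varepsilon^{2m+2}/n\to0$. By (3) with $g(0)$,

$$
\|f_t\|_{\mathcal H}\le C\sqrt n\,\sigma,\qquad R_n(f_t)\le Cn\sigma^2/t .
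$$

In particular, $[w_t]\le C\sigma$.

Suppose a polynomial of degree at most $m$ is bounded by $1$ on a ball of radius $\varepsilon$. Restricting to lines and polarizing shows that its degree-$j$ tensor has injective norm at most $C\varepsilon^{-j}$. For $j\ge1$, its Frobenius norm is thus at most $Cd^{(j-1)/2}\varepsilon^{-j}$. The same bounds hold after multiplying by $(1+\|\xi\|^2)^{p/2}$ and truncating. Applying this to the Taylor polynomials of $f_t-y_i$ gives

$$
[f_t-y]\le Cd^{(m-1)/2}\varepsilon^{-m}\big(\sqrt{R_n(f_t)}+\|\operatorname{rem}f_t\|_n\big)=o(\sigma+[v_t]).
$$

The last step uses (16), $t\gg nd^{m-1}\varepsilon^{-2m}$ and $\varepsilon^2d^{m-1}\to0$. Since $[v_t]\le[f_t-y]+[y]+[w_t]$, we conclude that $[v_t]\le C\sigma$ and $[f_t-y]=o(\sigma)$.

**Step V: The flow selects the cheapest fit.** Let $[v]\le\sigma$. Apply the second inequality in (3) to $g(\pm\beta^{-1/2}v)$. By (17),

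$$
|\langle f_t,v-S\mathcal Tv\rangle_{\mathcal H}|\le C\sqrt\beta\,n\sigma^2 .
$$

This inner product equals $O(\sigma^2)-n[w_t,v]+o(n\sigma^2)$. With Step IV, we get $[y-v_t,v]=o(\sigma^2)$ uniformly over $[v]\le\sigma$. These are approximate normal equations, so $[v_t-v_*]=o(\sigma)$, where $v_*$ minimizes $[y-v]$.

For even $m$, (15) now identifies $v_t$. For odd $m$, we have $[v_*]\le[y]$, and (14) gives $\|v_t^1\|=o(1)$.

Finally, the proof of (5) applies to $W$ with $N=d^{M+2}\le d^{p/4}$. It gives $\|w_t\|_\varepsilon^2\le Cn\sigma^2/N=o(1)$. A perturbation changes $v_t$ by at most $2\rho\|v_t^1\|=o(1)$. Thus $f_t\approx\eta_0+c_r\eta_1$ for even $m$. For odd $m$, $f_t$ is within $o(1)$ of a constant in $L^2$, so $R(f_t)\ge L_0-o(1)$. ∎

## B Limitations

Our results concern fixed kernels, binary labels, exact inner maximization, and radii that are small relative to the input norm. We do not analyze finite width or feature learning, and we report no experiments. The exact curves require the sphere and squared loss. Theorem 4.5 covers all polynomial times but not the limit $t\to\infty$ at fixed $d$.

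The proofs need a loss that is minimized at a finite output. They do not cover cross-entropy with unsmoothed hard labels, where a model can reduce its loss by increasing margins instead of becoming flat. We do not expect total forgetting in that case. In our setting the clean loss rises together with the robust loss, whereas image classifiers often keep their clean accuracy. Label inheritance is thus a proven cause of robust overfitting, but these results do not show that it is the only one.
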